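# MAFe: Minimax Optimal Age aware Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deadline based federated learning (FL), a parameter server (PS) accepts the gradients that reach it within time $T$, provided that at least $M$ of the $N$ clients have reported. Liyanaarachchi, Thilakarathna and Ulukus bounded the error of gradient averaging in this model by a multiple of the average client age divided by the number of rounds. Their bound does not say whether age limits every scheme, or how much faster a better scheme can be. For smooth strongly convex losses, ***we determine the optimal number of rounds up to universal constants, and show that the network enters only through four age statistics.*** The result holds for every $M$, every $T$ and arbitrary unequal client speeds. The lower bound covers all randomized first order schemes, including those with local steps. The upper bound changes only the update rule of the PS and does not depend on data heterogeneity. We also give a scheme that needs no knowledge of the ages, and we identify the order optimal deadlines.

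## 1 Introduction

Federated learning [2] trains a shared model on data that stays with the clients. To avoid waiting for stragglers, the PS often closes each round at a deadline. Some clients are then heard less often than others. The staleness of the PS's knowledge of a client is measured by its age of information [3].

The CAFe paper [1] linked this age to convergence. It studies the $M$-client update (MCU) scheme, which averages the accepted gradients of equally fast clients. Its main theorem and the accompanying corollary bound the optimality gap after $t$ rounds by $O(\mathbb E[\Delta_k]/(Tt))$, where $\Delta_k$ is the age of client $k$. The hidden constant grows with the condition number $\kappa$ and with the data heterogeneity $\Gamma$. The bound decays only as $1/t$, even with exact gradients.

In this paper, we replace that bound by a two-sided one. Measure ages in rounds. Let $a_k$ be the mean age of client $k$, and let $a_{\max}=\max_ka_k$. Let $a_0$ and $a_\infty$ be the means of the smallest and the largest instantaneous age. Suppose that the losses are $\mu$-strongly convex, and that client $k$ can compute $H$ stochastic gradients of variance $\sigma_k^2$ per round. We prove that the optimal number of rounds needed to reduce an initial gap $G$ to $\epsilon$ is

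$$
\Theta\left(a_\infty+\Big(a_0\sqrt\kappa+a_{\max}\big(1+\sqrt{\kappa/N}\big)\Big)\log\frac G\epsilon+\frac{\sum_k a_k\sigma_k^2}{\mu HN^2\epsilon}\right).
$$

Our contributions are the following:

- We attain this rate with the client protocol of [1], in which every client returns one stochastic gradient at a common broadcast model. Compared with [1], the term in $\Gamma$ disappears, the initial error decays at an accelerated linear rate, and the noise term improves by a factor of order at least $\kappa$.
- We prove that no scheme does better, for any choice of client speeds, $M$ and $T$. No logarithmic factor separates the two bounds.
- We show that, for $H\ge2$, not knowing the ages costs at most $O(a_{\max}\log\kappa)$ extra rounds.

## 2 Related Work

The form of our noise term is known from related models. MIFA [4] reuses stored updates and has a leading error of order $\bar\tau\sigma^2/(\mu NHt)$, where $\bar\tau$ is the average inactivity time. That paper also gives a matching lower bound for this term. The remaining error of MIFA decays as $1/t^2$ and depends on data heterogeneity. For workers with fixed computation times $\tau_k$, the work [5, 6] identifies the optimal time as $\tau_{\max}\sqrt\kappa+\sigma^2\sum_k\tau_k/(\mu N^2\epsilon)$, up to logarithms, when only the global objective is smooth. Under the per-client smoothness assumed in [1], we find that the coefficient of the slowest client is smaller by a factor of order $\sqrt{\min\{\kappa,N\}}$.

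FedVARP [8] and FedStale [9] apply the SAGA estimator [7] to partial participation. FedStale also proves a nonconvex lower bound by splitting a hard function between the most and the least active clients. Unknown participation probabilities are estimated in [10], and FOCUS [11] converges linearly without knowing them. These methods are not accelerated.

The closest accelerated results concern finite sums. For equal ages, our coefficient of $\log(G/\epsilon)$, counted in successful rounds, is that of mini-batch Katyusha [12]. This method was extended to arbitrary sampling in [13]. Both versions query two points per sampled client and repeatedly compute a full gradient. A full gradient costs $a_\infty$ rounds here, which can be of order $a_{\max}\log N$. Up to this factor, one would expect our upper bound from their work when gradients are exact and the ages are known. RGEM [14] and SSNM [15] avoid repeated full gradients, but they sample one client uniformly and use client-specific query points. The analysis of momentum with the unbiased SAGA estimator in [16] needs large batches for full acceleration.

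Our estimator doubles the correction term of SAGA. The weight of this term was treated as a parameter in [17], and the gradient extrapolation of [14] is a related idea. We use Nesterov's momentum step [18] and a step size schedule of the type in [21]. Our chain lower bound combines Nesterov's function [18], its splitting between machines [19], and the flat regions of [20]. To our knowledge, neither the complete characterization nor an accelerated rate of this order for unknown participation probabilities has appeared before.

## 3 System Model

The PS wants to minimize $F=\frac1N\sum_{k=1}^NF_k$ over $\mathbb R^d$, where $N\ge2$ and client $k$ holds $F_k$. The minimizer is $w^*$, the minimum is $F^*$, and the initial model is $0$.

Every round lasts time $T$. In each round, client $k$ needs a time $X_k\sim\mathrm{Exp}(\lambda_k)$, independent of everything else. It therefore meets the deadline with probability $p_k=1-e^{-\lambda_kT}$. Fix $1\le M\le N$. If at least $M$ clients meet the deadline in round $t$, the round is *successful* and these clients form the accepted set $S_t$. Otherwise $S_t=\emptyset$. The analysis in [1] treats the case of equal $\lambda_k$.

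A *scheme* operates as follows. In each round, the PS sends each client a message that may depend on all accepted reports and on a random seed. The client computes at most $H\ge1$ stochastic gradients. It may choose the query points adaptively, from the message and its own results in that round. The PS receives the results of the clients in $S_t$, and all other work is discarded. After $t$ rounds, the PS outputs a model $\hat w_t$. MCU is a scheme with $H=1$.

Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. For a random vector $g$, we write $\operatorname{Var}(g)=\mathbb E\|g-\mathbb Eg\|^2$.

## 4 Age Metrics

### 4.1 Ages of Clients and Groups

For a nonempty set $A$ of clients, let $a(A)=1/\Pr(S_t\cap A\ne\emptyset)$. Let $\tau$ be the first round by which every client has been accepted. Define

$$
a_k=a(\{k\}),\qquad a_{\max}=\max_ka_k,\qquad a_0=a(\{1,\dots,N\}),\qquad a_\infty=\mathbb E[\tau].
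$$

Then $1\le a_0\le a_k\le a_{\max}\le a_\infty$, and $a_0$ is the communication cost of [1].

These quantities are mean ages. In steady state, the age in [1] is $\Delta_k=T(R_k+U)$. Here $R_k\ge1$ counts rounds back to the last acceptance of client $k$, and $U$ is a common uniform variable on $[0,1]$. Reading the i.i.d. sets $S_t$ backwards gives

$$
\mathbb E[\Delta_k]=T(a_k+\tfrac12),\qquad \mathbb E[\min_k\Delta_k]=T(a_0+\tfrac12),\qquad \mathbb E[\max_k\Delta_k]=T(a_\infty+\tfrac12).
$$

### 4.2 Participation in a Successful Round

Condition on a round being successful, and let $\xi_k$ indicate that client $k$ is accepted. Put $\pi_k=\mathbb E\xi_k=a_0/a_k$ and $\pi_{\min}=a_0/a_{\max}$. The threshold $M$ makes the $\xi_k$ dependent. The next lemma controls this dependence.

**Lemma 1.** *(a) If $u_1,\dots,u_N$ are independent random vectors, independent of $\xi$, then*

$$
\operatorname{Var}\Big(\sum_k\xi_ku_k\Big)\le2\sum_k\pi_k\,\mathbb E\|u_k\|^2 .
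$$

*(b) The function $W(x)=\sum_k(1-\pi_k)^x$ satisfies $W(x)\le2e^{-\pi_{\min}x/2}$ for all real $x\ge4a_\infty/a_0$.*

**Proof.** A sum $Z$ of independent Bernoulli variables has a log-concave mass function. Its tail $\Lambda(i)=\Pr(Z\ge i)$ is therefore log-concave, so $\Lambda(i+j)/\Lambda(i)$ is nonincreasing in $i$ for each $j\ge0$.

Let $Z$ count the clients other than $k$ and $l$ that meet the deadline, where $k\neq l$. The covariance $C_{kl}$ of $\xi_k$ and $\xi_l$ is the determinant of their joint probability table. It is a positive multiple of $\Lambda(M-2)\Lambda(M)-\Lambda(M-1)^2$, and hence $C_{kl}\le0$.

Next we show that $\sum_lC_{kl}\ge0$. This is trivial if $M=N$. Otherwise, let $Z$ count the clients other than $k$ that meet the deadline. Then

$$
\mathbb E\Big[\sum_l\xi_l\,\Big|\,\xi_k=1\Big]=M+\sum_{j\ge1}\frac{\Lambda(M-1+j)}{\Lambda(M-1)}\ge M+\sum_{j\ge1}\frac{\Lambda(M+j)}{\Lambda(M)}=\mathbb E\Big[\sum_l\xi_l\,\Big|\,\xi_k=0\Big],
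$$

which proves the claim. It follows that $\sum_l|C_{kl}|\le2C_{kk}\le2\pi_k$. The variance in (a) equals

$$
\sum_k\pi_k\operatorname{Var}(u_k)+\sum_{k,l}C_{kl}\langle\mathbb Eu_k,\mathbb Eu_l\rangle .
$$

The second sum is at most $2\sum_k\pi_k\|\mathbb Eu_k\|^2$, which gives (a).

For (b), let $j=\lfloor2a_\infty/a_0\rfloor$. The number of clients missing from $j$ successful rounds has mean $W(j)$. Since $C_{kl}\le0$ for $k\ne l$, its variance is at most $W(j)$. By Chebyshev's inequality, it is zero with probability at most $1/W(j)$.

By Wald's identity, the mean number of successful rounds needed to hear all clients is $a_\infty/a_0$. Markov's inequality then shows that the same probability is at least $1/2$. Thus $W(j)\le2$, and $W(x)\le2(1-\pi_{\min})^{x-j}\le2e^{-\pi_{\min}x/2}$. ∎

## 5 Convergence Analysis

We work under the assumptions of [1], and allow the noise level to depend on the client.

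**Assumption 1.** Each $F_k$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$.

**Assumption 2.** A stochastic gradient of $F_k$ at $w$ is computed from a fresh independent sample. Its mean is $\nabla F_k(w)$ and its variance is at most $\sigma_k^2$.

**Definition 1.** An instance has *initial gap* at most $G$ if $\langle\nabla F(0),-w^*\rangle\le G$. Let

$$
\mathcal R(t)=\inf\,\sup\ \big(\mathbb E[F(\hat w_t)]-F^*\big).
$$

The infimum is over schemes. The supremum is over instances, in any finite dimension, that satisfy Assumptions 1 and 2 and have initial gap at most $G$. Let $t^*(\epsilon)$ be the least $t\ge1$ with $\mathcal R(t)\le\epsilon$.

**Remark 1.** One can always take $G=L\|w^*\|^2$. An initial gap of at most $G$ implies $F(0)-F^*\le G$ and $\mu\|w^*\|^2\le G$. For quadratics, $\langle\nabla F(0),-w^*\rangle=2(F(0)-F^*)$.

Define

$$
K=a_0\sqrt\kappa+a_{\max}\big(1+\sqrt{\kappa/N}\big),\qquad \Sigma=\frac1{HN^2}\sum_{k=1}^Na_k\sigma_k^2 .
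$$

**Theorem 1.** *For all values of the model parameters and all $0<\epsilon\le G/8$,*

$$
t^*(\epsilon)\asymp a_\infty+K\log\frac G\epsilon+\frac\Sigma{\mu\epsilon}.
$$

Theorem 1 follows from the next two theorems, which are proved in Appendices A and B.

**Theorem 2.** *For $t\ge64a_\infty$, the age weighted momentum (AWM) scheme of Section 7.1 satisfies*

$$
\mathbb E[F(\hat w_t)]-F^*\le6G\exp\Big(-\frac t{1152K}\Big)+\frac{C\,\Sigma}{\mu t}.
$$

**Theorem 3.** *For every $t\ge1$ and every set $A$ of clients with $1\le|A|\le N/2$,*

$$
\mathcal R(t)\ge\frac G2\Pr(\tau>t),\tag{1}
$$

$$
\mathcal R(t)\ge\frac14\min\Big\{G,\frac\Sigma{4\mu t}\Big\},\tag{2}
$$

$$
\mathcal R(t)\ge\frac G2\exp\Big(-\frac{26\,t}{a(A)\sqrt{\kappa|A|/N}}\Big).\tag{3}
$$

**Proof of Theorem 1.** The upper bound is immediate from Theorem 2. For the lower bound, suppose that $\mathcal R(t)\le\epsilon$. Put $\ell=\log(G/(2\epsilon))\ge\frac23\log(G/\epsilon)$.

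By (1), $\Pr(\tau>t)\le1/4$. Independent blocks of $t$ rounds give $\Pr(\tau>it)\le4^{-i}$, so $a_\infty\le4t/3$. By (2), $t\ge\Sigma/(16\mu\epsilon)$.

Applying (3) to the client with the largest age gives $26t\ge\ell a_{\max}\sqrt{\kappa/N}$. Applying it to any $\lfloor N/2\rfloor$ clients gives $26t\ge\ell a_0\sqrt{\kappa/3}$.

It remains to obtain the term $a_{\max}\ell$. If $a_{\max}<2$, it is dominated by the preceding bound. Otherwise $\Pr(\tau>t)\ge(1-1/a_{\max})^t\ge e^{-2t/a_{\max}}$, and (1) gives $2t\ge\ell a_{\max}$. ∎

We now compare with [1]. The constant $\tilde S$ there satisfies $N\tilde S=\Pr(S_t\ne\emptyset)=1/a_0$. With $\Gamma=F^*-\frac1N\sum_k\min F_k$, the bound of [1, Theorem 3] therefore reads

$$
\frac{L}{2L+\mu t/a_0}\left(\frac{4L\Gamma+2\sigma^2/M}{\mu}+\Big(L+\frac\mu{a_0}\Big)\|w^*\|^2\right).
$$

For large $t$, its noise term is of order $\kappa a_0\sigma^2/(\mu Mt)$.

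**Corollary 1.** *Take equal rates, $\sigma_k=\sigma$ and $H=1$, as in [1], and write $a_k=a$. For $t\ge64a_\infty$ and every value of $\Gamma$, AWM satisfies*

$$
\mathbb E[F(\hat w_t)]-F^*\le6L\|w^*\|^2e^{-t/(1152K)}+\frac{Ca\sigma^2}{\mu Nt},\qquad\text{where }\ \frac aN\le\frac{a_0}M .
$$

**Proof.** Use Theorem 2, Remark 1 and $N/a=\mathbb E|S_t|\ge M/a_0$. ∎

**Remark 2.** A sharper analysis of MCU cannot give this result. Take equal rates, $M<N$, exact gradients and $F_k=\frac\mu2(w-\nu_k)^2$, where the $\nu_k$ are not all equal and have mean $w^*\ne0$. Fix any learning rates and condition on which rounds succeed. The MCU iterate is then $\sum_j\alpha_j\bar\nu_j$, where the $\alpha_j$ are deterministic and the $\bar\nu_j$ are i.i.d. with mean $w^*$ and variance $v>0$. With $\alpha=\sum_j\alpha_j$, its mean square error is at least $(1-\alpha)^2(w^*)^2+\alpha^2v/t=\Omega(1/t)$.

## 6 Optimal Design Parameters

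A PS with threshold $1$ can imitate any larger threshold by discarding reports. Thus $M=1$ minimizes $t^*(\epsilon)$, however noisy or unequal the clients are. It remains to choose $T$.

**Corollary 2.** *For $M=1$ and $\epsilon\le G/8$, the optimal training time satisfies*

$$
T\,t^*(\epsilon)\asymp\mathbb E[\max_kX_k]+\Big(T\sqrt\kappa+\frac{1+\sqrt{\kappa/N}}{\min_k\lambda_k}\Big)\log\frac G\epsilon+\frac1{\mu HN^2\epsilon}\sum_k\sigma_k^2\Big(T+\frac1{\lambda_k}\Big).
$$

**Proof.** Since $1/(1-e^{-x})\asymp1+1/x$, we have $Ta_k\asymp T+1/\lambda_k$ and $Ta_0\asymp T+1/\sum_k\lambda_k$. Also, $\tau$ has the law of $\lceil\max_kX_k/T\rceil$. Substitute these in Theorem 1 and use $\sum_k\lambda_k\ge N\min_k\lambda_k$. ∎

For equal rates $\lambda$, a deadline is therefore order optimal for all accuracies and noise levels exactly when

$$
\lambda T=O\big(1/\sqrt{\min\{\kappa,N\}}\big).
$$

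Going below this scale increases the number of broadcasts and saves at most a constant factor in time.

## 7 Heterogeneous Client Schemes

Both of our schemes use the same momentum loop, with parameters $n$ and $\bar\theta$. The loop starts from $y=z=0$ and performs the steps $j=0,\dots,2n-1$, with

$$
\theta_j=\bar\theta\quad(j<n),\qquad\theta_j=\frac4{4/\bar\theta+j-n}\quad(j\ge n).\tag{4}
$$

In a step with $\theta=\theta_j$, the PS broadcasts a model $w$ until a round succeeds. It then forms a direction $g$ from the reports and updates $y$ and $z$. With $\eta=2\theta^2/\mu$, the step is

$$
w=\frac{y+\theta z}{1+\theta},\qquad y^+=w-\eta g,\qquad z^+=(1-\theta)z+\theta w-\frac{2\theta}\mu g.\tag{5}
$$

The result of the loop is the final $y$.

The PS keeps two old reports for each client. The first, $h_k$, enters every step. The second, $s_k$, is *sealed*: it is not used at all until the step in which it is replaced. Its noise is therefore still fresh at that step.

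### 7.1 Age Weighted Momentum (AWM)

Client $k$ reports $q_k$, the average of $H$ stochastic gradients at the broadcast model. Given the horizon $t$, set $n=\lfloor t/(8a_0)\rfloor$ and $\bar\theta=a_0/(36K)$.

The PS first broadcasts $0$ for two blocks of $n$ successful rounds. It takes $h_k$ to be the first report of client $k$ in the first block, and $s_k$ to be its first report in the second block. It then runs the loop with

$$
g=\frac1N\sum_{k=1}^Nh_k+\frac1N\sum_{k\text{ accepted}}\frac{a_k}{a_0}\,u_k .
$$

For each accepted client, an independent fair coin determines $u_k$:

- On heads, $u_k=4(q_k-h_k)$, and the stored reports are unchanged.
- On tails, $u_k=2(h_k-s_k)$. After the step, the pair $(h_k,s_k)$ is replaced by $(s_k,q_k)$.

The output is $0$ if some client is missing from one of the two blocks, or if the loop is unfinished at round $t$. Otherwise the output is the result of the loop.

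The direction $g$ is deliberately biased. If $s_k$ was computed at $\phi_k$, the mean of $g$ is $\frac1N\sum_k[2\nabla F_k(w)-\nabla F_k(\phi_k)]$. This is the gradient of $F$ plus a penalty for moving away from the points $\phi_k$. Each replacement of $\phi_k$ removes one penalty term, and this decrease pays for the variance caused by missing clients.

### 7.2 Estimated Age Momentum (EAM)

This scheme needs $H\ge2$. It uses $L$, $\mu$ and $G$, but not the ages, the noise levels or the horizon. Client $k$ reports two independent averages $q_k$ and $q_k'$, each of $\lfloor H/2\rfloor$ stochastic gradients at the broadcast model.

A *run* with parameter $n$ takes $3n$ successful rounds. During the first $n$ of them, the PS broadcasts $0$ and records the fraction $\hat\pi_k$ in which client $k$ is accepted. If some $\hat\pi_k$ is zero, the run idles and returns $0$. Otherwise $(h_k,s_k)$ is set to the last report of client $k$, and the loop is run with

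$$
\frac1{\bar\theta}=36\Big(\sqrt\kappa+\frac{1+\sqrt{\kappa/N}}{\min_k\hat\pi_k}\Big),\qquad g=\frac1N\sum_{k=1}^Nh_k+\frac1N\sum_{k\text{ accepted}}\frac{2q_k-h_k-s_k}{\hat\pi_k}.
$$

After each step, the pair $(h_k,s_k)$ of each accepted client is replaced by $(q_k,q_k')$. The run returns the final $y$ if $\|y\|\le2\sqrt{G/\mu}$, and returns $0$ otherwise.

EAM performs separate runs with $n=1,2,4,\dots$. It outputs the result of the last completed run, or $0$ if there is none.

**Theorem 4.** *For all $t\ge Ca_\infty$, EAM satisfies*

$$
\mathbb E[F(\hat w_t)]-F^*\le CG\big(e^{-ct/K}+\kappa e^{-ct/a_{\max}}\big)+\frac{C\,\Sigma}{\mu t}.
$$

The proof is in Appendix C. For $\epsilon\le G/8$, EAM thus needs $O(t^*(\epsilon)+a_{\max}\log\kappa)$ rounds. This is order optimal whenever $\epsilon\le G/\kappa$ as well.

## 8 Conclusion

We have determined the optimal round complexity of deadline based FL. The largest instantaneous age sets the start-up cost. The smallest instantaneous age and the largest mean age set the linear rate. The variance weighted mean age sets the statistical error.

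Our schemes store two vectors per client, and we have not optimized their constants. Two questions remain open. One is whether the extra term in Theorem 4 is necessary. The other is the optimal rate under arbitrarily correlated participation, for which the proof of Theorem 3 still applies as long as the rounds are i.i.d.

## A Proof of Theorem 2

### A.1 One Momentum Step

Let $D_k(u,v)=F_k(u)-F_k(v)-\langle\nabla F_k(v),u-v\rangle$. Assumption 1 gives the standard inequalities [18]

$$
D_k(u,v)\ge\frac\mu2\|u-v\|^2,\qquad D_k(u,v)\ge\frac1{2L}\|\nabla F_k(u)-\nabla F_k(v)\|^2.\tag{6}
$$

Given points $y,z,\phi_1,\dots,\phi_N$ and numbers $m_k\in[\frac12,2]$ and $\rho_k\in(0,1]$, define

$$
\Phi(u)=F(u)+\frac1N\sum_km_kD_k(u,\phi_k),\qquad P=\frac\theta N\sum_k\frac{m_k+1/2}{\rho_k}D_k(w^*,\phi_k),
$$

$$
\Psi=\Phi(y)-F^*+\frac\mu4\|z-w^*\|^2+P .
$$

Then $\Psi\ge F(y)-F^*+\frac\mu4\|z-w^*\|^2$. Also, $\Psi$ does not increase when $\theta$ is reduced. A superscript $+$ denotes a value after one step, with the same $\theta$.

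**Lemma 2.** *Suppose that $0<\theta\le\min\{1/(4\sqrt\kappa),\min_k\rho_k/5\}$. Apply (5) with a square integrable random $g$. Let $I_k\in\{0,1\}$ have mean $\rho_k$, and set $\phi_k^+=w$ if $I_k=1$ and $\phi_k^+=\phi_k$ otherwise. The joint law of $g,I_1,\dots,I_N$ is arbitrary. Put*

$$
d_k=\nabla F_k(w)-\nabla F_k(\phi_k),\qquad Q=\frac1{4LN}\sum_k\rho_km_k\|d_k\|^2,\qquad\beta=\mathbb Eg-\nabla\Phi(w).
$$

*Then*

$$
\mathbb E\Psi^+\le(1-\theta)\Psi-Q+\eta\operatorname{Var}(g)-\theta\langle\beta,\mathbb Ez^+-w^*\rangle.\tag{7}
$$

*Moreover, $\Psi\le G$ when $y=z=\phi_1=\dots=\phi_N=0$.*

**Proof.** We bound the three parts of $\Psi^+$ in turn. Note that $\eta L\le1/8$.

The function $\Phi^+$ is $3L$-smooth. Its gradient at $w$ is $\nabla\Phi(w)-r$, where $r=\frac1N\sum_kI_km_kd_k$. Using $\langle r,g\rangle\le\|r\|^2+\|g\|^2/4$ and $3L\eta/2\le1/4$, we get

$$
\Phi^+(y^+)\le\Phi^+(w)-\eta\langle\nabla\Phi(w),g\rangle+\eta\|r\|^2+\frac\eta2\|g\|^2 .
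$$

By (6),

$$
\mathbb E\Phi^+(w)=\Phi(w)-\frac1N\sum_k\rho_km_kD_k(w,\phi_k)\le\Phi(w)-2Q .
$$

By Jensen's inequality and $m_k\le2$, we have $\eta\,\mathbb E\|r\|^2\le\frac\eta N\sum_k\rho_km_k^2\|d_k\|^2\le Q$. Hence

$$
\mathbb E\Phi^+(y^+)\le\Phi(w)-Q-\eta\langle\nabla\Phi(w),\mathbb Eg\rangle+\frac\eta2\mathbb E\|g\|^2.\tag{8}
$$

Next, let $\bar z=(1-\theta)z+\theta w$. Expanding the square gives

$$
\frac\mu4\mathbb E\|z^+-w^*\|^2=\frac\mu4\|\bar z-w^*\|^2-\theta\langle\nabla\Phi(w)+\beta,\bar z-w^*\rangle+\frac\eta2\mathbb E\|g\|^2.\tag{9}
$$

By convexity and (6),

$$
\frac\mu4\|\bar z-w^*\|^2\le(1-\theta)\frac\mu4\|z-w^*\|^2+\frac\theta{2N}\sum_kD_k(w^*,w).\tag{10}
$$

The definition of $w$ gives $\theta(\bar z-w^*)=(1-\theta)(w-y)+\theta(w-w^*)$. Convexity of $\Phi$ gives $\langle\nabla\Phi(w),y-w\rangle\le\Phi(y)-\Phi(w)$. We also have the identity

$$
\langle\nabla\Phi(w),w^*-w\rangle=\Phi(w^*)-\Phi(w)-\frac1N\sum_k(1+m_k)D_k(w^*,w).
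$$

Therefore

$$
\begin{aligned}
-\theta\langle\nabla\Phi(w),\bar z-w^*\rangle\le{}&(1-\theta)(\Phi(y)-F^*)-(\Phi(w)-F^*)\\
&+\frac\theta N\sum_k\big[m_kD_k(w^*,\phi_k)-(1+m_k)D_k(w^*,w)\big].
\end{aligned}\tag{11}
$$

For the third part,

$$
\mathbb EP^+=P+\frac\theta N\sum_k(m_k+\tfrac12)\big[D_k(w^*,w)-D_k(w^*,\phi_k)\big].\tag{12}
$$

Now combine (8)–(12). The terms $\Phi(w)$ and $D_k(w^*,w)$ cancel. The terms in $D_k(w^*,\phi_k)$ sum to $P-\frac\theta{2N}\sum_kD_k(w^*,\phi_k)$. This is at most $(1-\theta)P$, because $\theta\le\rho_k/5$ implies

$$
P\le\frac1{2N}\sum_kD_k(w^*,\phi_k).\tag{13}
$$

The remaining terms in $g$ and $\beta$ sum to

$$
\eta\,\mathbb E\|g\|^2-\eta\langle\mathbb Eg-\beta,\mathbb Eg\rangle-\theta\langle\beta,\bar z-w^*\rangle=\eta\operatorname{Var}(g)-\theta\langle\beta,\mathbb Ez^+-w^*\rangle .
$$

This proves (7). At the initial state, (6) and (13) give

$$
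\Psi\le F(0)-F^*+\frac1N\sum_kD_k(w^*,0)=\langle\nabla F(0),-w^*\rangle\le G.\qquad∎
$$

### A.2 The Step Size Schedule

**Lemma 3.** *Let $\theta_j$ be given by (4), with $\bar\theta\le1$. Suppose that $x_j,b_1,b_2\ge0$ and*

$$
x_{j+1}\le(1-\theta_j/2)x_j+b_1\theta_j+b_2\theta_j^2 .
$$

*Then $x_{2n}\le e^{-\bar\theta n/2}x_0+2b_1+16b_2/n$.*

**Proof.** Replacing $x_j$ by $(x_j-2b_1)_+$ reduces the claim to the case $b_1=0$. Put $s=4/\bar\theta$. The first $n$ steps give $x_n\le e^{-\bar\theta n/2}x_0+8b_2/s$. For $0\le i<n$,

$$
(s+i)^2x_{n+i+1}\le(s+i-1)^2x_{n+i}+16b_2 .
$$

Summing these inequalities and inserting the bound on $x_n$ gives

$$
(s+n-1)^2x_{2n}\le(s-1)^2e^{-\bar\theta n/2}x_0+16b_2(s+n-1).
$$

Dividing by $(s+n-1)^2$ proves the lemma. ∎

### A.3 Analysis of AWM

First ignore the horizon, and condition on both initial blocks containing every client. Put

$$
v_k=\frac{\sigma_k^2}H,\qquad V=\frac1{N^2}\sum_k\frac{v_k}{\pi_k}=\frac\Sigma{a_0}.
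$$

Let $\phi_k$ be the point at which $s_k$ was computed, and let $e_k=\nabla F_k(\phi_k)-h_k$.

A sealed report affects nothing before it is used. We may therefore draw its sample at the moment of use, without changing the law of the iterates. Define $u_k$ for all clients, including those that are not accepted. Given the past, the $u_k$ are then independent of each other and of $\xi$. They satisfy $\mathbb Eu_k=2d_k+e_k$ and

$$
\mathbb E\|u_k\|^2\le8\|d_k+e_k\|^2+2\|e_k\|^2+10v_k\le16\|d_k\|^2+18\|e_k\|^2+10v_k .
$$

In particular, $\mathbb Eg=\frac1N\sum_k(\nabla F_k(w)+d_k)$. For $\theta\le\bar\theta$, the definition of $K$ gives

$$
\theta\le\frac1{36\sqrt\kappa},\qquad\theta\le\frac{\pi_{\min}}{36},\qquad\eta L\le\frac{N\pi_{\min}^2}{648}.\tag{14}
$$

So Lemma 2 applies with $m_k=1$, $\rho_k=\pi_k/2$ and $\beta=0$. By Lemma 1(a),

$$
\operatorname{Var}(g)\le\frac1{N^2}\sum_k\frac{32\|d_k\|^2+36\|e_k\|^2+20v_k}{\pi_k}.
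$$

To control the $e_k$, let $Y=\frac{96\eta}{N^2}\sum_k\|e_k\|^2/\pi_k^2$. With probability $\pi_k/2$, the vector $e_k$ is replaced by $\nabla F_k(w)-s_k$. The second moment of this vector is at most $\|d_k\|^2+v_k$. Consequently,

$$
\begin{aligned}
\eta\operatorname{Var}(g)+\mathbb EY^+&\le Y+\frac\eta{N^2}\sum_k\frac{80\|d_k\|^2-12\|e_k\|^2+68v_k}{\pi_k}\\
&\le(1-\theta)Y+Q+68\eta V .
\end{aligned}
$$

The last step uses $96\theta\le12\pi_k$ and $80\eta/(N^2\pi_k)\le\pi_k/(8LN)$. Both follow from (14).

Let $x_j$ be the mean of $\Psi+Y$ before step $j$, and let $x_{2n}$ be its mean after the last step. Since $\theta_j$ is nonincreasing, adding (7) gives

$$
x_{j+1}\le(1-\theta_j)x_j+136\,\theta_j^2V/\mu .
$$

Initially $\mathbb E\|e_k\|^2\le v_k$, so (14) gives $x_0\le G+6\bar\theta V/\mu$. By Lemma 3 and $\bar\theta e^{-\bar\theta n/2}\le1/n$, the final $y$ satisfies

$$
\mathbb E[F(y)]-F^*\le Ge^{-\bar\theta n/2}+\frac{CV}{\mu n}.\tag{15}
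$$

Since $t\ge64a_\infty$, we have $n\ge t/(16a_0)\ge4a_\infty/a_0$. The right side of (15) is thus at most $Ge^{-t/(1152K)}+C\Sigma/(\mu t)$.

It remains to account for the two events on which AWM outputs $0$, whose gap is at most $G$. By Lemma 1(b), some client is missing from an initial block with probability at most $2W(n)\le4e^{-t/(32a_{\max})}$. By the Chernoff bound, fewer than $4n\le t/(2a_0)$ rounds succeed with probability at most $e^{-t/(8a_0)}$. Adding these contributions proves Theorem 2. ∎

## B Proof of Theorem 3

For (1) and (2), we use $F_k(w)=\frac\mu2(w-\nu_k)^2$ on $\mathbb R$. The $\nu_k$ have average $r$ or $-r$, with equal probability, so the initial gap is $\mu r^2$. Let $\mathrm{TV}$ be the total variation distance between the laws of the PS's observations in the two cases. Since $(w-r)^2+(w+r)^2\ge2r^2$, every scheme has average gap at least

$$
\frac{\mu r^2}2(1-\mathrm{TV}).\tag{16}
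$$

### B.1 Proof of (1)

Take exact gradients and $\mu r^2=G$. Let $\nu_k=\pm r+b(Z_k-\bar Z)$, where the $Z_k$ are independent standard normal variables with average $\bar Z$.

Condition on a sequence of accepted sets that misses some client $k$. The observations then depend on the instance only through $(\nu_l)_{l\ne k}$. This Gaussian vector has mean $\pm r\mathbf 1$ and covariance $b^2(I_{N-1}-\mathbf 1\mathbf 1^\top/N)\succeq(b^2/N)I_{N-1}$. Hence $\mathrm{TV}\to0$ as $b\to\infty$, and (16) gives (1).

### B.2 Proof of (2)

Assume that $\Sigma>0$. Take

$$
\mu r^2=\min\Big\{G,\frac\Sigma{4\mu t}\Big\},\qquad\nu_k=\pm\frac{r\,a_k\sigma_k^2}{HN\Sigma},
$$

and add $\mathcal N(0,\sigma_k^2)$ noise to the gradients of client $k$. A gradient from client $k$ contributes $2\mu^2\nu_k^2/\sigma_k^2$ to the Kullback–Leibler divergence, wherever it is computed. It contributes nothing if $\sigma_k=0$.

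The PS receives at most $tH/a_k$ gradients from client $k$ in expectation. By the chain rule, the total divergence is at most $2t\mu^2r^2/\Sigma\le1/2$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, and (16) gives (2).

### B.3 Proof of (3)

Fix a scheme, and use exact gradients. Choose a set $B$ of clients, disjoint from $A$, with $|B|=|A|=m$. We build a chain of coordinates that can be discovered only by alternating between $A$ and $B$.

**The chain.** Put $n=2t+1$, $\ell=(L-\mu)/10$ and $\chi=m\ell/(2N)$. Let $\alpha\in(0,1)$ solve $\chi(1-\alpha)^2=\mu\alpha$. Since $\kappa\ge2$,

$$
\log\frac1\alpha\le\frac{1-\alpha}{\sqrt\alpha}=\sqrt{\frac\mu\chi}\le\sqrt{\frac{40N}{\kappa m}}.\tag{17}
$$

For distinct indices $j_1,\dots,j_n\in\{1,\dots,d\}$, write $x_i=w_{j_i}$. For $\delta\ge0$, define the *links*

$$
\psi_i=\frac\ell4\big(|x_i-x_{i+1}|-\delta\big)_+^2\quad(1\le i<n),\qquad\psi_n=\frac\ell4(1-\alpha)\big(|x_n|-\delta\big)_+^2 .
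$$

Let $f_A$ be the sum of the even links and $f_B$ the sum of the odd links. For $s>0$, put $b=(\mu+\chi(1-\alpha))s$ and

$$
F^\delta(w)=\frac\mu2\|w\|^2-bx_1+\frac mN(f_A+f_B).
$$

First take $\delta=0$. For $0\le j<n$, define

$$
E_j(x)=\frac\mu2\sum_{i>j}x_i^2+\frac\chi2\sum_{j<i<n}(x_i-x_{i+1})^2+\frac\chi2(1-\alpha)x_n^2 .
$$

Differentiation shows that $x_i^*=s\alpha^{i-1}$ minimizes $E_j(x)-b\alpha^jx_{j+1}$ for every $j$. Thus $x^*$, with all other coordinates zero, minimizes $F^0$, and $E_j(x^*)=\frac12bs\alpha^{2j}$. If $x_i=0$ for all $i>j$, then

$$
F^0(w)-\min F^0\ge E_0(x-x^*)\ge E_j(x^*)=\tfrac12bs\,\alpha^{2j}.
$$

Fix $\zeta\in(0,G)$, and choose $s$ so that $bs=G-\zeta$. As $\delta\to0$, the functions $F^\delta$ converge locally uniformly to $F^0$, and they are all $\mu$-strongly convex. We can therefore fix $\delta>0$ such that the minimizer $w^*$ of $F^\delta$ satisfies $bw^*_{j_1}\le G$ and, for every $0\le j<n$,

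$$
F^\delta(w)-F^\delta(w^*)\ge\frac G2\alpha^{2j}-\zeta\quad\text{whenever }|x_i|\le\frac\delta2\text{ for all }i>j.\tag{18}
$$

Neither $\delta$ nor $\|w^*\|$ depends on $d$ or on the indices.

**Hiding the chain from distant queries.** Fix $R>\ell\|w^*\|^2$. Define $\omega$ by $\omega(0)=0$ and $\omega'(u)=\min\{1,(u/R-1)_+\}$. Any sum $f$ of links of one parity is convex and $\ell$-smooth, and satisfies $0\le f\le\frac\ell2\|w\|^2$. Put

$$
u=\ell\|w\|^2-f,\qquad\hat f=f+\omega(u).
$$

The function $u$ is nonnegative and $2\ell$-smooth, so $\|\nabla u\|^2\le4\ell u$. The gradient of $\hat f$ is locally Lipschitz, and almost everywhere

$$
\nabla^2\hat f=(1-\omega'(u))\nabla^2f+2\ell\,\omega'(u)I+\omega''(u)\nabla u\nabla u^\top .
$$

Since $\omega''=1/R$ on $(R,2R)$ and vanishes outside $[R,2R]$, this matrix lies between $0$ and $10\ell I$. Thus $\hat f$ is convex and $(L-\mu)$-smooth. It has three further properties:

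- We have $\hat f\ge f$, with equality near $0$ and at $w^*$.
- The gradient $\nabla\hat f(w)$ is determined by $w$, $f(w)$ and $\nabla f(w)$.
- If $\|w\|^2\ge4R/\ell$, then $\nabla\hat f(w)=2\ell w$, whatever $f$ is.

Give the clients the losses

$$
F_k=\frac\mu2\|w\|^2+\begin{cases}\hat f_A-\frac Nmbx_1,&k\in A,\\ \hat f_B,&k\in B,\\ 0,&\text{otherwise.}\end{cases}
$$

These satisfy Assumption 1. Their average satisfies $F\ge F^\delta$, with equality at $w^*$, so $w^*$ also minimizes $F$. The initial gap is $bw^*_{j_1}\le G$.

Put $r=2\sqrt{R/\ell}+\sqrt{G/\mu}$. By strong convexity, every point with $\|w\|>r$ has gap at least $G/2$.

**A truncated execution.** Let $J_h$ count the rounds up to and including round $h$ in which a client of $A$ is accepted. Consider a modified execution with the same seed and the same accepted sets. In round $h$, the accepted clients answer as if all links with index greater than $2J_h-1$ had been deleted before forming $\hat f_A$ and $\hat f_B$.

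Assign *level* $2J_h-1$ to the queries of accepted clients of $A$ in round $h$, and level $2J_h$ to those of accepted clients of $B$. Assign level $2J_t$ to the output.

Given the seed and the accepted sets, a vector of level $i$ depends only on $j_1,\dots,j_i$. Indeed, by induction, all answers up to round $h$ depend only on the first $2J_h$ indices. If a client of $A$ is accepted in round $h$, then $J_{h-1}=J_h-1$. Its message therefore depends on the first $2J_h-2$ indices, and its own truncated loss involves only the first $2J_h-1$. Note also that every link deleted from the loss answering a query involves only coordinates above the level of that query.

Call a vector $w$ of level $i$ *bad* if $\|w\|\le r$ and $|x_l|>\delta/2$ for some $l>i$. Choose the distinct indices $j_1,\dots,j_n$ uniformly at random. A vector of norm at most $r$ has at most $4r^2/\delta^2$ coordinates exceeding $\delta/2$ in absolute value. Hence some query or the output is bad with probability at most

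$$
(tNH+1)\,n\,\frac{4r^2}{\delta^2(d-n)},
$$

which tends to $0$ as $d\to\infty$.

Suppose that no vector is bad. At a query with $\|w\|\le r$, every deleted link has zero value and zero gradient. At a query with $\|w\|>r$, the answer does not depend on the links. So the truncated and the true executions coincide. By (18) and the choice of $r$, the output then has gap at least $\frac G2\alpha^{4J_t}-\zeta$.

Average over the indices, let $d\to\infty$, and then let $\zeta\to0$. Since $\mathbb EJ_t=t/a(A)$, Jensen's inequality gives

$$
\mathcal R(t)\ge\frac G2\,\mathbb E[\alpha^{4J_t}]\ge\frac G2\,\alpha^{4t/a(A)}.
$$

Now (3) follows from (17) and $4\sqrt{40}<26$. ∎

## C Proof of Theorem 4

Consider one run with parameter $n$. Put $v_k=\sigma_k^2/\lfloor H/2\rfloor$ and $V=\frac1{N^2}\sum_kv_k/\pi_k\le3\Sigma/a_0$. Let $\mathcal E$ be the event that $|\hat\pi_k-\pi_k|\le\pi_k/3$ for every $k$.

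**The estimates.** If $\pi_k\le63/64$, then $-\log(1-\pi_k)\le5\pi_k$. By the Chernoff bound, client $k$ then violates $\mathcal E$ with probability at most $2e^{-n\pi_k/27}\le2(1-\pi_k)^{n/135}$.

If $\pi_k>63/64$, a violation requires more than $n/3$ absences. This has probability at most $2^n(1-\pi_k)^{n/3}\le(1-\pi_k)^{n/6}$. Hence, for $n\ge540a_\infty/a_0$, Lemma 1(b) gives

$$
\Pr(\mathcal E^c)\le2W(n/135)\le4e^{-n\pi_{\min}/270}.\tag{19}
$$

**The loop.** Condition on accepted sets in the first phase for which $\mathcal E$ holds. Then $\gamma_k=\pi_k/\hat\pi_k\in[\frac34,\frac32]$, and

$$
\frac{a_0}{54K}\le\bar\theta\le\frac{a_0}{27K}.
$$

Define $\phi_k$ and $e_k$ as in Appendix A.3, and again draw each sealed report when it is used. Given the past, $u_k=2q_k-h_k-s_k$ has mean $2d_k+e_k$ and variance at most $5v_k$. Hence Lemma 2 applies with

$$
m_k=2\gamma_k-1\in[\tfrac12,2],\qquad\rho_k=\pi_k,\qquad\beta=\frac1N\sum_k(\gamma_k-1)e_k .
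$$

By Lemma 1(a),

$$
\operatorname{Var}(g)\le\frac9{2N^2}\sum_k\frac{8\|d_k\|^2+2\|e_k\|^2+5v_k}{\pi_k}.
$$

Since $\eta L\le N\pi_{\min}^2/288$, the terms in $d_k$ contribute at most $Q$ to $\eta\operatorname{Var}(g)$. The bias term in (7) satisfies

$$
-\theta\langle\beta,z^+-w^*\rangle\le\frac{\theta\mu}8\|z^+-w^*\|^2+\frac{2\theta}\mu\|\beta\|^2\le\frac\theta2\Psi^++\frac{2\theta}\mu\|\beta\|^2 .
$$

Given all accepted sets, $-e_k$ is the noise in one specified report of client $k$. By Assumption 2, the noises of distinct reports are uncorrelated. Averaging over the past therefore gives

$$
\mathbb E\|e_k\|^2\le v_k,\qquad\mathbb E\|\beta\|^2\le V':=\frac1{N^2}\sum_k(\gamma_k-1)^2v_k .
$$

Thus (7) yields

$$
(1-\theta/2)\,\mathbb E\Psi^+\le(1-\theta)\,\mathbb E\Psi+\frac{63\theta^2V}\mu+\frac{2\theta V'}\mu .
$$

Divide by $1-\theta/2$, and apply Lemma 3 with $b_1=4V'/\mu$ and $b_2=126V/\mu$.

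On $\mathcal E$, we have $(\gamma_k-1)^2\le\frac94(\hat\pi_k-\pi_k)^2/\pi_k^2$. Since $\operatorname{Var}(\hat\pi_k)\le\pi_k/n$, this gives $\mathbb E[V'\mathbf 1_{\mathcal E}]\le9V/(4n)$. The final $y$ therefore satisfies

$$
\mathbb E\big[(F(y)-F^*)\mathbf 1_{\mathcal E}\big]\le Ge^{-na_0/(108K)}+\frac{CV}{\mu n}.\tag{20}
$$

**The output.** By Remark 1, $\|w^*\|\le\sqrt{G/\mu}$. If $\|y\|>2\sqrt{G/\mu}$, then the gap of $y$ is at least $G/2$. Replacing $y$ by $0$ therefore at most doubles the gap. By smoothness, every possible output has gap at most $9\kappa G/2$.

Let $J$ be the number of successful rounds among the first $t$. It is independent of the sequence of nonempty accepted sets, and hence of the results of the runs. By the Chernoff bound, $J\ge t/(2a_0)$ except with probability $e^{-t/(8a_0)}$.

On this event, the last completed run has $n\ge J/12\ge t/(24a_0)$. For $t\ge Ca_\infty$, this is large enough for (19). Combining (19) and (20) with the bounds on the output gives

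$$
\mathbb E[F(\hat w_t)]-F^*\le2Ge^{-ct/K}+\frac{C\Sigma}{\mu t}+\frac{9\kappa G}2\big(4e^{-ct/a_{\max}}+e^{-t/(8a_0)}\big),
$$

which proves Theorem 4. ∎

## References

[1] S. Liyanaarachchi, K. Thilakarathna and S. Ulukus. CAFe: Cost and age aware federated learning. arXiv:2405.15744, 2024.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[3] S. Kaul, R. Yates and M. Gruteser. Real-time status: How often should one update? *IEEE INFOCOM*, 2012.

[4] X. Gu, K. Huang, J. Zhang and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. *NeurIPS*, 2021. arXiv:2106.04159.

[5] A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

[6] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

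[7] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[8] D. Jhunjhunwala, P. Sharma, A. Nagarkatti and G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*, 2022.

[9] A. Rodio and G. Neglia. FedStale: Leveraging stale client updates in federated learning. arXiv:2405.04171, 2024.

[10] S. Wang and M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. arXiv:2306.03401, 2023.

[11] B. Ying, Z. Li and H. Yang. Exact and linear convergence for federated learning under arbitrary client participation is attainable. *NeurIPS*, 2025. arXiv:2503.20117.

[12] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. arXiv:1603.05953, 2016.

[13] X. Qian, Z. Qu and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. arXiv:1906.01481, 2019.

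[14] G. Lan and Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. arXiv:1711.05762, 2017.

[15] K. Zhou. Direct acceleration of SAGA using sampled negative momentum. arXiv:1806.11048, 2018.

[16] D. Driggs, M. J. Ehrhardt and C.-B. Schönlieb. Accelerating variance-reduced stochastic gradient methods. arXiv:1910.09494, 2019.

[17] M. Morin and P. Giselsson. Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. *Numerical Algorithms*, 2022.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[19] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[20] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[21] S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
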